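# Underdamped Reaction Rates via Dirichlet Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For overdamped Langevin dynamics, the committor minimizes a Dirichlet energy whose minimum is the reaction rate. Molecular simulations have inertia, and the usual argument then fails. We prove two results for underdamped dynamics that hold for every smooth confining potential, dimension and temperature. First, the momentum-averaged committor is the unique minimizer of an explicit quadratic loss on functions of position, and the minimum is the exact rate. At friction $\gamma$, unbiased trajectories of length $O(\gamma^{-1}\log(1/\varepsilon))$ determine this loss to relative accuracy $\varepsilon$. The constants are absolute, however long-lived the intermediate states are. Second, we characterize all Kramers turnover curves. The rate is always a positive mixture of the functions $\gamma/(\gamma^2+\omega^2)$ and $\gamma$. Conversely, up to normalization, every such mixture is a limit of rates of three-dimensional systems. In particular, multiplying the friction by $\kappa\ge1$ changes any rate by at most a factor $\kappa$, and the rate at one friction can be recovered from rates at other frictions with universal weights.

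## 1 Introduction

Rates of rare transitions are commonly computed from the committor function of transition path theory (E and Vanden-Eijnden, 2006). Much of the theory behind committor estimation assumes overdamped dynamics, whereas molecular simulations retain inertia. This paper gives exact results for the inertial case.

**Setup and dynamics.** Let $X_t=(R_t,P_t)\in\mathbb R^{2d}$ solve

$$
dR_t=P_t\,dt,\qquad dP_t=-\nabla U(R_t)\,dt-\gamma P_t\,dt+\sqrt{2\gamma}\,dW_t. \tag{1}
$$

Rescaling $(r,p)$ by $\sqrt\beta$ reduces any inverse temperature $\beta$ to this form without changing time. We assume only that $U$ is smooth, that $U\to\infty$ at infinity, and that $\int(1+|\nabla U|^2)e^{-U}<\infty$. The stationary law is $\rho\propto e^{-U(r)-|p|^2/2}$. We write $\mathbb E$ for the stationary process and $\mathbb E_x$ for the process started at $x$.

**Committor function.** Let $A,B\subset\mathbb R^{2d}$ be nonempty open sets at positive distance, both invariant under $p\mapsto-p$. Their boundaries need not be regular. Put $\mathcal S=A\cup B$ and $\tau=\inf\{t\ge0:X_t\in\mathcal S\}$. Let $g=1$ if $X_\tau\in\overline B$, and $g=0$ otherwise.

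The committor is $q(x)=\mathbb E_x[g]$, and $\bar q(r)$ is its average over Maxwellian momenta. The reaction rate $\nu$ is the mean number of $A\to B$ transitions completed per unit time. If $N_t$ counts the transitions lying entirely in $[0,t]$, then

$$
\nu t-1\le\mathbb EN_t\le\nu t. \tag{2}
$$

**Challenges and prior work.** Two questions arise from the control framework of Du et al. (2026).

The first is variational. Du et al. omit Dirichlet-energy baselines from their underdamped experiments because that principle requires reversibility (see also Weare and Dinner, 2026). Lee, Ramil and Seo (2025) list a Dirichlet principle for (1) as an open question.

Residual losses, such as Value Matching and its successor (He et al., 2026), do apply to (1), but they barely detect slow modes. For example, let $\mathcal L$ be the generator and $m=\mathbb E_x\tau$, so that $\mathcal Lm=-1$ outside $\mathcal S$. If an intermediate has lifetime $t_*$, then $q+m/t_*$ has an error of order one there, while its residual is only $1/t_*$.

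The second question concerns friction. The sampler of Du et al. has a noise parameter $\kappa$, which for (1) multiplies $\gamma$ and is drawn from $[1,20]$ in their molecular experiments. What does the rate at friction $\kappa\gamma$ say about the rate at friction $\gamma$? This is the turnover problem of Kramers (1940). Its classical solutions are asymptotic formulas for a single high barrier (Mel'nikov and Meshkov, 1986; Pollak, Grabert and Hänggi, 1989).

**Our approach.** Momentum reversal makes the dynamics symmetric for an indefinite bilinear form. The negative directions of this form are the functions that are odd in $p$. Friction damps all of them at rate at least $\gamma$, whatever the potential. They can therefore be eliminated using short trajectories, which leaves a positive quadratic problem.

**Contributions.**

- *A Dirichlet principle from capped trajectories* (Theorem 2). Its minimizer is $\bar q$, its minimum is $\nu$, and its truncations converge geometrically in relative error.
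- *A complete description of friction dependence* (Theorem 5). We identify the closure of the set of all normalized curves $\gamma\mapsto\nu(\gamma)$.
- *Transfer between frictions* (Corollary 6), with explicit error bounds that do not depend on the system.

**Outline.** Section 2 fixes notation. Section 3 gives the variational principles and Section 4 treats friction. Proofs are in Appendix A, and Appendix B compares the results with earlier work.

## 2 Transition path theory with inertia

### 2.1 Symmetry and dissipation

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho)$. Let $\Pi$ average over the momentum at fixed position, so that $\bar q=\Pi q$, and put $Q=I-\Pi$. Define

$$
\mathcal Ru(r,p)=u(r,-p),\qquad [u,v]=\langle\mathcal Ru,v\rangle .
$$

"Even" and "odd" refer to $\mathcal R$. Thus $[u,u]=\|u\|^2-2\|u^{\rm odd}\|^2$ and $\|u^{\rm odd}\|\le\|Qu\|$. The generator is

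$$
\mathcal L=\mathcal H+\gamma(\Delta_p-p\cdot\nabla_p),\qquad \mathcal H=p\cdot\nabla_r-\nabla U\cdot\nabla_p .
$$

The operator $\mathcal H$ is skew-symmetric and exchanges even and odd functions.

We use three standard facts:

- The stationary process is ergodic.
- Its time reversal has the law of the process with flipped momenta.
- $C_c^\infty$ is a core for $\mathcal L$ on $L^2(\rho)$ (Helffer and Nier, 2005, Section 5.2).

The last fact and the Gaussian Poincaré inequality give, for $u$ in the domain of $\mathcal L$,

$$
-\langle u,\mathcal Lu\rangle=\gamma\|\nabla_pu\|^2\ge\gamma\|Qu\|^2. \tag{3}
$$

### 2.2 Mollified committors

To avoid boundary traces we use soft absorption, as in the mollified committors of Du et al. (2026). Put $\lambda_A=\Lambda\mathbf 1_A$, $\lambda_B=\Lambda\mathbf 1_B$ and $\lambda=\lambda_A+\lambda_B$.

Observe the process at independent Poisson times of rate $\Lambda$. Let $q_\Lambda(x)$ be the probability that the first observation in $\mathcal S$ lies in $B$, and let $\nu_\Lambda$ be the rate of observed transitions. By the Feynman–Kac formula and the Markov property, $q_\Lambda$ is in the domain of $\mathcal L$ and

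$$
(\lambda-\mathcal L)q_\Lambda=\lambda_B,\qquad \nu_\Lambda=\langle\lambda_A,q_\Lambda\rangle. \tag{4}
$$

Write $\|u\|_\Lambda^2=\gamma\|\nabla_pu\|^2+\langle\lambda,u^2\rangle$. Pairing (4) with $1$ and with $q_\Lambda$ gives

$$
\nu_\Lambda=\langle\lambda_B,1-q_\Lambda\rangle,\qquad \|q_\Lambda\|_\Lambda^2=\langle\lambda_B,q_\Lambda\rangle. \tag{5}
$$

Define the killed semigroup by $K_0=I$ and $K_tu(x)=\mathbb E_x[u(X_t)\mathbf 1_{\tau\ge t}]$ for $t>0$.

**Lemma 1.** *We have $\nu_\Lambda\to\nu$ as $\Lambda\to\infty$, and $\gamma\|Qq\|^2\le\nu$. Each $K_t$ is symmetric for $[\cdot,\cdot]$, and for $0\le s\le t$,*

$$
\|K_tu\|^2+2\gamma\int_s^t\|QK_{t'}u\|^2\,dt'\le\|K_su\|^2. \tag{6}
$$

## 3 Committor estimation via Dirichlet principles

### 3.1 A principle in configuration space

Fix a horizon $T>0$. For $h\in L^2(\rho)$ depending on position only, define the capped increment

$$
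\Delta_h=\big(h(R_T)-h(R_0)\big)\mathbf 1_{\tau\ge T}+\big(g-h(R_0)\big)\mathbf 1_{\tau<T}.
$$

We start from the loss that Lorpaiboon, Weare and Dinner (2025) showed to be exact under detailed balance:

$$
\mathcal J_0(h)=\frac1T\,\mathbb E\Big[\tfrac12\Delta_h^2\mathbf 1_{\tau\ge T}+\Delta_h^2\mathbf 1_{\tau<T}+N_T\Big]. \tag{7}
$$

Its quadratic part is

$$
\mathcal E_0(\eta)=\frac1T\,\mathbb E\Big[\tfrac12\big(\eta(R_T)-\eta(R_0)\big)^2\mathbf 1_{\tau\ge T}+\eta(R_0)^2\mathbf 1_{\tau<T}\Big].
$$

To account for inertia, let $y_h$ be the image under $Q$ of the function $x\mapsto\mathbb E_x\Delta_h$. Put $C=QK_TQ$ and

$$
\mathcal J_n(h)=\mathcal J_0(h)-\frac1T\sum_{k=0}^{n-1}[y_h,C^ky_h]. \tag{8}
$$

Each correction is an average over short trajectories, constructed as follows.

1. Draw $X_0\sim\rho$. Run one capped segment from $X_0$ with its momentum flipped, and record the increment $\Delta'$.
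2. For $J\subseteq\{0,\dots,k\}$, independently run $k+1$ consecutive capped segments from $X_0$. Redraw the momentum before segment $j$ exactly when $j\in J$.
3. Let $\Delta^J$ be the increment over the last segment, or zero if an earlier segment hit $\mathcal S$.

Expanding each $Q=I-\Pi$ gives

$$
[y_h,C^ky_h]=\sum_J(-1)^{|J|}\,\mathbb E[\Delta'\Delta^J].
$$

Thus $\mathcal J_n$ involves trajectories of total length at most $(n+1)T$.

**Theorem 2 (Dirichlet principle from capped trajectories).** *Suppose that $\gamma T\ge16$.*

*(i) The limit $\mathcal J_\infty=\lim_n\mathcal J_n$ exists, and*

$$
\mathcal J_\infty(h)=\nu+\mathcal E(h-\bar q),
$$

*where $\mathcal E$ is a positive definite quadratic form with $\frac15\mathcal E_0\le\mathcal E\le5\mathcal E_0$. In particular, $\bar q$ is the unique minimizer and the minimum is $\nu$.*

*(ii) For every $n\ge0$ and every $h$,*

$$
|\mathcal J_n(h)-\mathcal J_\infty(h)|\le12\Big(\frac5{\gamma T}\Big)^{n+1}\mathcal J_\infty(h).
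$$

*(iii) Even without the restriction on $T$, the uncorrected loss satisfies*

$$
\Big(1-\frac4{\gamma T}\Big)\nu\le\inf_h\mathcal J_0(h)\le\Big(1+\frac2{\gamma T}\Big)\nu .
$$

The errors are relative, so the bounds remain informative when $\nu$ is exponentially small. No mixing time, barrier height or derivative of $U$ enters them.

Every $h$ gives an upper bound $\mathcal J_\infty(h)\ge\nu$. This includes functions of a few collective variables, with no assumption that those variables are Markovian. Part (iii) also justifies applying the reversible loss to inertial data at lags much longer than $1/\gamma$.

The main ingredient is the following estimate. Inequality (6) controls momentum dependence only on average over time. Flip symmetry turns this into control at a fixed time.

**Lemma 3 (Momentum relaxation).** *For every $t>0$, $\|K_tQ\|^2=\|QK_t\|^2\le5/(2\gamma t)$. If $\gamma T\ge16$, then for every $u\in L^2(\rho)$,*

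$$
\|QK_Tu\|^2\le\frac{21}{\gamma T}\big(\|u\|^2-\|K_Tu\|^2\big).
$$

### 3.2 A principle in phase space

For odd $v\in L^2(\rho)$, define

$$
\|v\|_{-\Lambda}^2=\sup_w\big\{2\langle v,w\rangle-\|w\|_\Lambda^2\big\},
$$

where $w$ ranges over odd functions in $C_c^\infty$. By (3), this is at most $\|v\|^2/\gamma$. Let $Gv$ be the maximizer in the completion for $\|\cdot\|_\Lambda$, so that $\langle Gv,w\rangle_\Lambda=\langle v,w\rangle$.

A *trial function* is a bounded, even, locally Lipschitz $f$ with $\nabla_pf,\mathcal Hf\in L^2(\rho)$. Set

$$
\mathcal D_\Lambda(f)=\gamma\|\nabla_pf\|^2+\langle\lambda_A,f^2\rangle+\langle\lambda_B,(1-f)^2\rangle+\|\mathcal Hf\|_{-\Lambda}^2 .
$$

**Proposition 4.** *Every trial function satisfies*

$$
\mathcal D_\Lambda(f)=\nu_\Lambda+\|f+G\mathcal Hf-q_\Lambda\|_\Lambda^2,
$$

*and $\inf_f\mathcal D_\Lambda(f)=\nu_\Lambda$. If $f=0$ on $A$ and $f=1$ on $B$, then*

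$$
\nu\le\gamma\|\nabla_pf\|^2+\gamma^{-1}\|\mathcal Hf\|^2. \tag{9}
$$

*In particular, $\nu<\infty$.*

## 4 Dependence on the friction

Fix $U$, $A$ and $B$, and regard $\nu$ as a function of $\gamma$. Let $\mathcal P$ be the set of functions

$$
F(\gamma)=\int_{[0,\infty]}\frac{\gamma(1+\omega^2)}{\gamma^2+\omega^2}\,\mu(d\omega),\qquad\gamma>0, \tag{10}
$$

where $\mu$ is a finite positive measure and the integrand equals $\gamma$ at $\omega=\infty$.

By the Herglotz theorem (Cauer, 1932), these are exactly the *positive real* functions. That is, they are real on $(0,\infty)$ and extend analytically to $\operatorname{Re}\gamma>0$ with nonnegative real part.

**Theorem 5 (Characterization of turnover curves).**

*(i) For every $U$, $A$ and $B$, in every dimension, $\nu\in\mathcal P$.*

*(ii) Conversely, let $F\in\mathcal P$. There are quadratic potentials on $\mathbb R^3$, sets $A_n,B_n$ defined by position alone, and constants $c_n>0$ such that $c_n\nu_n\to F$ locally uniformly on $(0,\infty)$.*

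Hence (10) is the only general constraint on the shape of a turnover curve, up to closure. Curves with any number of maxima occur. So do all power laws $\gamma^\alpha$ with $|\alpha|\le1$, to arbitrary accuracy on any compact range of frictions.

**Corollary 6 (Transfer between frictions).** *The following hold for every system and every $\gamma>0$.*

*(i) For $\kappa\ge1$,*

$$
\kappa^{-1}\le\nu(\kappa\gamma)/\nu(\gamma)\le\kappa,
$$

*and neither constant can be improved.*

*(ii) For distinct $\kappa_1,\dots,\kappa_n>0$,*

$$
\Big|\nu(\gamma)-\sum_{j=1}^nc_j\,\nu(\kappa_j\gamma)\Big|\le\nu(\gamma)\prod_{j=1}^n\frac{|\kappa_j^2-1|}{\kappa_j^2+1},
$$

*where*

$$
c_j=\frac{2\kappa_j}{1+\kappa_j^2}\prod_{i\ne j}\frac{(1-\kappa_i^2)(\kappa_j^2+\kappa_i^2)}{(1+\kappa_i^2)(\kappa_j^2-\kappa_i^2)} .
$$

*(iii) The limits $a_0=\lim_{\gamma\to0}\nu/\gamma$ and $a_\infty=\lim_{\gamma\to\infty}\gamma\nu$ exist in $(0,\infty]$, and*

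$$
\frac1{\nu(\gamma)}\ge\frac1{a_0\gamma}+\frac\gamma{a_\infty}.
$$

By (i), the change of friction in the sampler of Du et al. can, on its own, raise the transition frequency by at most a factor $\kappa$.

By (ii), rates at frictions in any fixed window determine the physical rate, with error decaying geometrically in their number. The weights have mixed signs and amplify statistical noise.

Part (iii) concerns the familiar interpolation that adds the inverse low-friction and high-friction rates (Hänggi, Talkner and Borkovec, 1990). It shows that this formula is always an upper bound on the rate.

## 5 Conclusion

Underdamped Langevin dynamics admits an exact Dirichlet principle in configuration space. Trajectories whose length is set by the friction alone suffice to evaluate it. The possible shapes of the rate as a function of friction are, up to closure, exactly the positive real functions.

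These results concern the exact dynamics and population losses. As in the overdamped principle, starting points must be drawn from equilibrium or reweighted to it. We do not bound the cost of that sampling, the error of a numerical integrator, or the difficulty of training a network. Theorem 5 concerns the transition frequency $\nu$; directional rate constants also involve basin weights, which may depend on $\gamma$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Couple the Poisson observations so that they increase with $\Lambda$. Paths are continuous and the sets are open and separated. Hence the number of observed transitions in $[0,t]$ increases to $N_t$. Inequality (2) also holds for the observed count. Dividing by $t$ and letting $t\to\infty$ gives $\nu_\Lambda\le\nu$ and $\nu_\Lambda\to\nu$.

The time of the first observation in $\mathcal S$ decreases to $\tau$, which is finite by ergodicity. So $q_\Lambda\to q$ in $L^2$. By (5),

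$$
\nu_\Lambda=\gamma\|\nabla_pq_\Lambda\|^2+\langle\lambda_A,q_\Lambda^2\rangle+\langle\lambda_B,(1-q_\Lambda)^2\rangle\ge\gamma\|Qq_\Lambda\|^2 .
$$

Letting $\Lambda\to\infty$ gives $\gamma\|Qq\|^2\le\nu$.

The semigroup generated by $\mathcal L-\lambda$ is symmetric for $[\cdot,\cdot]$ by time reversal, and it satisfies (6) by (3). For $t>0$ its Feynman–Kac weight $\exp(-\int_0^t\lambda(X_s)\,ds)$ decreases to $\mathbf 1_{\tau\ge t}$. It therefore converges strongly to $K_t$, and both properties pass to the limit. ∎

### A.2 Proof of Lemma 3

Write $u_t=K_tu$, $\mathsf n(t)=\|u_t\|^2$ and $\mathsf o(t)=\|u_t^{\rm odd}\|^2$. By (6), $\mathsf n$ is nonincreasing and

$$
\int_0^t\mathsf o\le\frac{\mathsf n(0)-\mathsf n(t)}{2\gamma}.
$$

By symmetry, $[u_s,u_{s'}]$ depends only on $s+s'$. Therefore

$$
[u_s,u_{s'}]=(\mathsf n-2\mathsf o)\big(\tfrac{s+s'}2\big). \tag{11}
$$

**Step 1: The operator bound.** Suppose $u=Qu$ and $\|u\|=1$, and let $\hat u=t^{-1}\int_0^tu_s\,ds$. For a unit vector $v$ we have $\langle u_s,v\rangle=[u,QK_s\mathcal Rv]$. Hence (6) gives

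$$
\langle\hat u,v\rangle^2\le\frac1t\int_0^t\|QK_s\mathcal Rv\|^2\,ds\le\frac1{2\gamma t}.
$$

The midpoint of two independent uniform points in $[0,t]$ has density at most $2/t$. Averaging (11) therefore yields

$$
\frac1{2\gamma t}\ge\|\hat u\|^2\ge[\hat u,\hat u]\ge\mathsf n(t)-\frac4t\int_0^t\mathsf o\ge\mathsf n(t)-\frac2{\gamma t}.
$$

Thus $\|K_tQ\|^2\le5/(2\gamma t)$. Since $(K_tQ)^*=\mathcal RQK_t\mathcal R$, the same bound holds for $QK_t$.

**Step 2: The relative bound.** Now let $u$ be arbitrary, and put $D=\mathsf n(0)-\mathsf n(T)$. By (6), some $s\in[0,T/4]$ satisfies $\|Qu_{T-s}\|^2\le2D/(\gamma T)$.

Let $v_t=u_{t+s}-u_t$ and write $\|v_t\|^2=[v_t,v_t]+2\|v_t^{\rm odd}\|^2$. Expand the first term with (11), and bound the second by $4\mathsf o(t)+4\mathsf o(t+s)$. For $t\le T/4$, this gives

$$
\|v_t\|^2\le D+2\mathsf o(t)+2\mathsf o(t+s)+4\mathsf o(t+s/2).
$$

The left side is nonincreasing in $t$. Averaging over $[0,T/4]$ gives

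$$
\|v_{T/4}\|^2\le D\Big(1+\frac{16}{\gamma T}\Big)\le2D .
$$

Finally, $u_T-u_{T-s}=K_{T/2}v_{T/2-s}$ and $T/2-s\ge T/4$. Step 1 then gives $\|Q(u_T-u_{T-s})\|^2\le10D/(\gamma T)$. The triangle inequality and $(\sqrt2+\sqrt{10})^2<21$ finish the proof. ∎

### A.3 Proof of Theorem 2

Write $K=K_T$ and $b(x)=\mathbb E_x[g\mathbf 1_{\tau<T}]$, so that $(I-K)q=b$. We will use the identity

$$
2\langle u,(I-K)u\rangle=\|u\|^2-\|Ku\|^2+\|u-Ku\|^2. \tag{12}
$$

**Step 1: An indefinite quadratic functional.** Define

$$
\mathcal B(u)=[u,(I-K)u]-2[u,b]+\langle1,b\rangle+\mathbb EN_T .
$$

For a function $h$ of position, time reversal gives $\langle1,Kh^2\rangle=\langle K1,h^2\rangle$. Expanding the squares in (7) then shows that

$$
T\mathcal J_0(h)=\mathcal B(h),\qquad T\mathcal E_0(h)=\langle h,(I-K)h\rangle .
$$

A transition completed during $[0,T)$ is either counted by $N_T$ or already under way at time zero. In the second case, the last visit to $\mathcal S$ before zero was to $A$, and the first visit after zero is to $B$ and occurs before $T$. Given $X_0$, these two events are independent, with probabilities $1-\mathcal Rq$ and $b$. Hence

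$$
\nu T=\langle1-\mathcal Rq,b\rangle+\mathbb EN_T=\mathcal B(q).
$$

Since $K$ is symmetric for $[\cdot,\cdot]$, completing the square gives

$$
\mathcal B(u)=\nu T+[u-q,(I-K)(u-q)]. \tag{13}
$$

**Step 2: Eliminating the momenta.** By Lemma 3,

$$
\|C\|\le\|QK_{T/2}\|\,\|K_{T/2}Q\|\le\theta:=\frac5{\gamma T}\le\frac5{16}.
$$

We have $y_h=Q(Kh+b)$. Let $\zeta=(I-C)^{-1}y_h$, which lies in the range of $Q$. Then

$$
\mathcal B(h+\zeta)=\mathcal B(h)-2[\zeta,y_h]+[\zeta,(I-C)\zeta]=\mathcal B(h)-[y_h,\zeta]=T\mathcal J_\infty(h).
$$

Put $e=h+\zeta-q$, $\eta=\Pi e=h-\bar q$ and $z=Qe$. The definition of $\zeta$ says that $Q(I-K)e=0$. Equivalently,

$$
z=QKe,\qquad z=(I-C)^{-1}QK\eta .
$$

So $e$ is a linear function of $\eta$. Because $(I-K)e$ depends only on position, it is even, and

$$
[e,(I-K)e]=\langle e,(I-K)e\rangle=:T\mathcal E(\eta)\ge0 .
$$

Now (13) gives $\mathcal J_\infty(h)=\nu+\mathcal E(\eta)$. Applying Lemma 3 and (12) to $z=QKe$ gives

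$$
\|z\|^2\le\frac{42}{\gamma T}\,T\mathcal E(\eta). \tag{14}
$$

**Step 3: Comparing the two forms.** We have $T\mathcal E(\eta)=\langle\eta,(I-K)e\rangle$. Hence

$$
T\mathcal E_0(\eta)-T\mathcal E(\eta)=[QK\eta,z]=[(I-C)z,z].
$$

By (14), the absolute value of this difference is at most $(1+\theta)\|z\|^2\le4T\mathcal E(\eta)$. For the other direction, $Q\eta=0$ and (12) give

$$
\|QK\eta\|^2\le\|\eta-K\eta\|^2\le2T\mathcal E_0(\eta). \tag{15}
$$

The difference is therefore also at most $\|QK\eta\|^2/(1-\theta)\le3T\mathcal E_0(\eta)$ in absolute value. This proves the comparison in (i).

If $\mathcal E_0(\eta)=0$, then $\eta=K\eta$ by (15). So $\eta=K_{kT}\eta\to0$ as $k\to\infty$, because $\tau$ is finite. Both forms are therefore positive definite.

**Step 4: Truncation.** The omitted tail is

$$
T(\mathcal J_n-\mathcal J_\infty)(h)=[(I-C)\zeta,C^n\zeta],
$$

whose absolute value is at most $(1+\theta)\theta^n\|\zeta\|^2$. Since $\zeta=Qq+z$, Lemma 1, (14) and Cauchy–Schwarz give

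$$
\|\zeta\|^2\le\frac{43}{\gamma T}\,T\big(\nu+\mathcal E(\eta)\big).
$$

Part (ii) follows from $\frac{43}5\cdot\frac{21}{16}<12$.

**Step 5: The uncorrected loss.** Let $T>0$ be arbitrary. Substituting $h-q=\eta-Qq$ in (13) gives

$$
T\mathcal J_0(h)=\nu T+T\mathcal E_0(\eta)+2[Qq,QK\eta]+[Qq,(I-K)Qq].
$$

By Lemma 1, the last term has absolute value at most $2\nu/\gamma$. By Lemma 1 and (15), the third term has absolute value at most $T\mathcal E_0(\eta)+2\nu/\gamma$. This gives the lower bound in (iii). Taking $h=\bar q$ gives the upper bound. ∎

### A.4 Proof of Proposition 4

Even functions in $C_c^\infty$ are dense among trial functions for the norm $\|f\|+\|\nabla_pf\|+\|\mathcal Hf\|$. To see this, multiply by a cutoff in $U+|p|^2/2$, which $\mathcal H$ annihilates, and then mollify. We may thus assume $f\in C_c^\infty$.

Choose $u_n\in C_c^\infty$ converging to $q_\Lambda$ in the graph norm of $\mathcal L$. By (3), the convergence also holds in $\|\cdot\|_\Lambda$. Testing (4) against $f$ gives

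$$
\langle\lambda_B,f\rangle=\langle f,q_\Lambda\rangle_\Lambda+\langle\mathcal Hf,q_\Lambda\rangle=\langle f+G\mathcal Hf,q_\Lambda\rangle_\Lambda .
$$

Even and odd functions are orthogonal for $\langle\cdot,\cdot\rangle_\Lambda$. Using (5), we obtain

$$
\|f+G\mathcal Hf-q_\Lambda\|_\Lambda^2=\|f\|_\Lambda^2+\|\mathcal Hf\|_{-\Lambda}^2-2\langle\lambda_B,f\rangle+\langle\lambda_B,q_\Lambda\rangle=\mathcal D_\Lambda(f)-\nu_\Lambda .
$$

Next, split $u_n=f_n+w_n$ into even and odd parts. The residual $\xi_n=(\lambda-\mathcal L)u_n-\lambda_B$ tends to zero in $L^2$. Taking its odd part gives $G\mathcal Hf_n=w_n-G\xi_n^{\rm odd}$. Hence $f_n+G\mathcal Hf_n\to q_\Lambda$ in $\|\cdot\|_\Lambda$, and the infimum equals $\nu_\Lambda$.

If $f$ has the stated boundary values, the two penalty terms in $\mathcal D_\Lambda$ vanish, and Lemma 1 gives (9). The function $f=\min\{1,\operatorname{dist}(\cdot,A)/\operatorname{dist}(A,B)\}$ shows that $\nu<\infty$. ∎

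### A.5 Proof of Theorem 5(i)

The class $\mathcal P$ is closed under finite pointwise limits. Indeed, $F(1)$ is the mass of $\mu$, and the kernel in (10) is continuous on the compact space $[0,\infty]$.

Let $V_e$ and $V_o$ be finite-dimensional spaces of real even and odd functions in $C_c^\infty$, respectively. Let $V$ be the complexification of their sum. For $\operatorname{Re}\gamma>0$, consider the Galerkin problem for $u\in V$:

$$
\int\bar\phi\,(\lambda-\mathcal L)u\,d\rho=\int\bar\phi\,\lambda_B\,d\rho\qquad\text{for all }\phi\in V.
$$

At $\phi=u\neq0$, the left side has real part $\operatorname{Re}\gamma\,\|\nabla_pu\|^2+\int\lambda|u|^2\,d\rho>0$. The solution therefore exists, is unique, and is analytic in $\gamma$.

Put $F_V(\gamma)=\int\lambda_B(1-u)\,d\rho$, which is real for real $\gamma$. Taking $\phi=u$ gives

$$
\operatorname{Re}F_V=\operatorname{Re}\gamma\,\|\nabla_pu\|^2+\int\big(\lambda_A|u|^2+\lambda_B|1-u|^2\big)\,d\rho\ge0 .
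$$

Thus $F_V\in\mathcal P$.

For real $\gamma$, the even and odd parts of the Galerkin equations are the optimality conditions of a saddle problem, whose value is

$$
F_V=\min_{f\in V_e}\max_{w\in V_o}\Big\{\|f\|_\Lambda^2-2\langle\lambda_B,f\rangle+\langle\lambda_B,1\rangle+2\langle\mathcal Hf,w\rangle-\|w\|_\Lambda^2\Big\}.
$$

We now take three successive limits.

1. Increase $V_o$ to a subspace that is dense for $\|\cdot\|_\Lambda$. On the finite-dimensional space $V_e$ the objectives converge coefficientwise, so $F_V\to\min_{V_e}\mathcal D_\Lambda$.
2. Increase $V_e$ to a subspace that is dense for the norm in A.4. By Proposition 4, the minima converge to $\nu_\Lambda$.
3. Let $\Lambda\to\infty$. By Lemma 1, the limit is $\nu$.

The norms for different $\gamma$ are equivalent, so the same sequences of spaces work for all $\gamma$. Hence $\nu\in\mathcal P$. ∎

### A.6 Proof of Theorem 5(ii)

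We connect an energy-limited step and a diffusion-limited step in series, and then combine several such systems in parallel.

**Step 1: Three classical limits.** For a stationary oscillator with potential $\frac12\Omega^2r^2$, put $s=\Omega r$. The process convergences in (a) and (b) are in law and locally uniform in time.

(a) *Averaging* (Khasminskii, 1968). The process $Z^\Omega_t=e^{i\Omega t}(s_t+iP_t)$ solves

$$
dZ^\Omega=-\tfrac\gamma2\big(Z^\Omega-e^{2i\Omega t}\overline{Z^\Omega}\big)\,dt+i\sqrt{2\gamma}\,e^{i\Omega t}\,dW .
$$

As $\Omega\to\infty$, it converges to a stationary complex Ornstein–Uhlenbeck process $Z$. The energy $\frac12|Z|^2$ has generator $\gamma\big(E\partial_E^2+(1-E)\partial_E\big)$ and stationary density $e^{-E}$.

(b) *The overdamped limit* (Nelson, 1967). As $\Omega\to0$, the process $s_{t/\Omega^2}$ converges to the stationary diffusion with generator $\gamma^{-1}(\partial_s^2-s\partial_s)$. Its density is the standard Gaussian density $\varphi$.

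(c) *Poisson exceedances* (cf. Berman, 1964). Consider either of these diffusions, and write its generator as $\pi^{-1}\partial(\pi a\,\partial)$, with $\pi$ its stationary density. Set $c(\ell)=\big(\int_1^\ell(\pi a)^{-1}\big)^{-1}$, and multiply time by $c(\ell)$. As $\ell\to\infty$, the indicators of exceeding $\ell$ in finitely many disjoint intervals converge jointly. Their limits are the indicators that a unit Poisson process has a point in those intervals.

To verify (c), cut the path into independent round trips from level $1$ to level $2$ and back. Their mean length is $1/c(2)$, and each exceeds $\ell$ with probability $c(\ell)/c(2)$. The law of large numbers and the Poisson limit for Bernoulli trials give the claim.

For the two diffusions, $c(\ell)\sim\gamma\ell e^{-\ell}$ and $c(\ell)\sim\ell\varphi(\ell)/\gamma$, respectively.

**Step 2: A two-dimensional system.** Fix $\omega\in(0,\infty)$. Take

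$$
U=\tfrac12(\Omega^2r_1^2+\epsilon^2r_2^2),\qquad s_1=\Omega r_1,\qquad s_2=\epsilon r_2 .
$$

For a level $L$, put $\delta=\epsilon^2L\varphi(L)$, and let $m$ be the large solution of $me^{-m}=\delta/\omega^2$. Define

$$
A=\{s_1>\sqrt{2m},\ s_2<L-1\},\qquad B=\{s_2>L\}.
$$

We let $\Omega\to\infty$, then $\epsilon\to0$ (so that $m\to\infty$), and then $L\to\infty$. We claim that, for each $\gamma$, the iterated upper and lower limits agree and

$$
\frac{\nu(\gamma)}\delta\longrightarrow\frac\gamma{\gamma^2+\omega^2}. \tag{16}
$$

**Step 3: Upper bound.** Let $E=\frac12(s_1^2+p_1^2)$, so that $\mathcal HE=0$. Let $\chi_1(E)$ decrease from $1$ to $0$ on $[m/2,m]$. Let $\chi_2(s_2)$ increase from $0$ to $1$ on $[L-1,L]$. Both are constant outside these intervals.

Choosing $\chi_1'\propto e^E/E$ and $\chi_2'\propto1/\varphi$ gives

$$
\int(\chi_1')^2Ee^{-E}\,dE\sim me^{-m},\qquad\int(\chi_2')^2\varphi\sim L\varphi(L).
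$$

For $c\in[0,1]$, the trial function $f=\chi_2+c\chi_1(1-\chi_2)$ equals $0$ on $A$ and $1$ on $B$. Moreover,

$$
|\nabla_pf|\le c|\chi_1'p_1|,\qquad\mathcal Hf=\epsilon p_2\chi_2'(1-c\chi_1).
$$

We have $\mathbb E[p_1^2\mid E]=E$ and $\mathbb E(1-c\chi_1)^2\le(1-c)^2+e^{-m/2}$. Inequality (9) therefore gives

$$
\limsup\frac\nu\delta\le c^2\frac\gamma{\omega^2}+\frac{(1-c)^2}\gamma .
$$

The minimum over $c$ is $\gamma/(\gamma^2+\omega^2)$.

**Step 4: Lower bound.** Fix $t$ and $n$, and divide $[0,t/\delta]$ into $n$ equal open intervals. Let $\alpha_i$ indicate that $s_1>\sqrt{2m}$ somewhere in interval $i$. Let $\beta_i$ indicate that $s_2>L$ somewhere in it. The two families are independent.

Let $\Psi$ be the largest $k$ for which there are indices $i_1<j_1<\dots<i_k<j_k$ with $\alpha_{i_l}=\beta_{j_l}=1$ for all $l$. This is a nondecreasing function of the indicators, bounded by $n$.

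When $\alpha_i=1$, choose a time witnessing this as a measurable function of the first oscillator. By independence, the process is in $A$ at that time except with probability $\mathbb P(s_2\ge L-1)$. So (2) gives

$$
\nu t/\delta\ge\mathbb EN_{t/\delta}\ge\mathbb E\Psi-n^2\,\mathbb P(s_2\ge L-1). \tag{17}
$$

We take the three limits using Skorokhod representations, the monotonicity of $\Psi$ and Fatou's lemma.

- *As $\Omega\to\infty$.* We have $s_1=\operatorname{Re}(e^{-i\Omega t'}Z^\Omega_{t'})$ at time $t'$. If $\frac12|Z|^2>m$ somewhere in an open interval, the rapid rotation forces $s_1>\sqrt{2m}$ there for large $\Omega$. We may thus replace $\alpha_i$ by the exceedance indicators of $\frac12|Z|^2$.
- *As $\epsilon\to0$.* By (c), these indicators converge to those of a Poisson process of intensity $\gamma/\omega^2$ on $[0,t]$. By (b), we may replace $\beta_i$ by the exceedance indicators of the overdamped diffusion.
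- *As $L\to\infty$.* By (c), the latter converge to those of an independent Poisson process of intensity $1/\gamma$. The error term in (17) vanishes.

Now let $n\to\infty$. Then $\Psi$ converges to the number of points of the first Poisson process in $[0,t]$ whose next point in $[0,t]$ belongs to the second. On the whole line, such alternations have intensity

$$
\frac{(\gamma/\omega^2)(1/\gamma)}{\gamma/\omega^2+1/\gamma}=\frac\gamma{\gamma^2+\omega^2}.
$$

Restricting to $[0,t]$ loses at most one. Dividing by $t$ and letting $t\to\infty$ proves (16).

**Step 5: Mixtures.** Consider

$$
F=\sum_{j=1}^kw_j\frac\gamma{\gamma^2+\omega_j^2},\qquad w_j,\omega_j\in(0,\infty).
$$

Use Step 2 with common parameters $\Omega,\epsilon,L$. This gives sets $A_j,B_j$ and rates $\nu_j$ for one potential.

Add a third independent oscillator of frequency $\epsilon'$, with scaled position $s_3$. Choose bounded open intervals $I_j$ with disjoint closures and Gaussian masses $\sigma w_j$, for a small $\sigma>0$. Set

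$$
A=\bigcup_jA_j\times I_j,\qquad B=\bigcup_jB_j\times I_j .
$$

These sets are open and at positive distance.

During each stay of $s_3$ in $I_j$, the new system and system $j$ complete the same number of transitions, up to one. By Rice's formula, $s_3$ crosses each endpoint at rate at most $\epsilon'/\pi$. Independence therefore gives

$$
\Big|\nu-\sigma\sum_jw_j\nu_j\Big|\le\frac{2k\epsilon'}\pi .
$$

Together with (16), this shows that $\nu/(\sigma\delta)$ approximates $F$ arbitrarily well at any finite set of frictions.

Such finite sums are pointwise dense in $\mathcal P$. A diagonal argument thus gives convergence to any $F\in\mathcal P$ at all rational $\gamma$. Every nonzero member of $\mathcal P$ has a logarithm that is $1$-Lipschitz in $\log\gamma$, so the convergence is locally uniform. ∎

### A.7 Proof of Corollary 6

(i) The kernel in (10) is nondecreasing in $\gamma$ after multiplication by $\gamma$, and nonincreasing after division by $\gamma$. This gives the bounds. Theorem 5(ii), applied to $F=\gamma$ and $F=1/\gamma$, shows that they are sharp.

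(ii) Put $y=\gamma^2$, $y_j=\kappa_j^2\gamma^2$ and $\psi(x)=\prod_j(x-y_j)/(x+y_j)$. The function $(1-\psi(x)\psi(y))/(x+y)$ vanishes at infinity, and its only possible poles are simple ones at the points $-y_j$. Computing residues gives the interpolation identity

$$
\frac\gamma{x+y}-\sum_jc_j\frac{\kappa_j\gamma}{x+y_j}=\frac\gamma{x+y}\,\psi(x)\psi(y).
$$

Set $x=\omega^2$, multiply by $1+\omega^2$, and integrate against $\mu$. The claim follows because $|\psi|\le1$ on $[0,\infty]$.

(iii) By ergodicity, $\nu>0$. The reciprocal of a nonzero positive real function is positive real, so $1/\nu$ also has the form (10). By dominated convergence, its atoms at $0$ and $\infty$ have masses $1/a_0$ and $1/a_\infty$. Discarding the rest of the measure proves the inequality. ∎

## Appendix B. Related work

**Variational principles.** Gaudillière and Landim (2014) proved a Dirichlet principle for non-reversible chains, and Landim, Mariani and Seo (2019) treated elliptic diffusions. Proposition 4 combines their saddle structure with the even-parity method of transport theory (Vladimirov, 1961). Albritton et al. (2024) give a different variational formulation of kinetic Fokker–Planck equations. Hérau, Hitrik and Sjöstrand (2011) used the indefinite form given by momentum reversal in semiclassical spectral theory.

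Our principles avoid the boundary integrals discussed by Lee, Ramil and Seo (2025). We do not settle their questions about those integrals or about a Thomson principle.

**Committor learning.** The loss (7), and the rate identity behind Step 1 of A.3, are due to Lorpaiboon, Weare and Dinner (2025). The series (8) is a projection-operator expansion, as in the memory method of Lorpaiboon et al. (2024). Phase-space losses for inertial dynamics have been proposed by Li, Liu and Zhou (2026) and in arXiv:2612.45273, which also separates the even and odd parts of the committor. To our knowledge, the exact minimum property in Theorem 2 and its potential-independent relative bounds are new.

**Integral representations.** Positive real functions and their series–parallel synthesis come from circuit theory (Foster, 1924; Cauer, 1932). Related representations are known for effective conductivities (Golden and Papanicolaou, 1983) and effective diffusivities (Avellaneda and Majda, 1991; Pavliotis, 2010). We are not aware of an earlier representation of this kind for reaction rates, or of a converse such as Theorem 5(ii).
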